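# Minimal information storage for memory utilisation in spiking processes with bounded rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excess entropy of a process measures the information it stores, whilst the active memory utilisation rate of Spinney and Lizier measures how quickly stored information is used. We determine exactly how these quantities constrain one another for stationary spike trains whose conditional spike rate never exceeds a ceiling $\mu$. No renewal, Markov or ergodic assumption is made. At every attainable positive utilisation rate, the unique process of least excess entropy is the refractory Poisson neuron that Spinney and Lizier used as their first spiking example. The same neuron extracts the most from a short window of history. When the mean spike rate is also prescribed, every minimiser is either a refractory neuron or a bursting neuron. The former is optimal at mean rates above $\mu/e$ and the latter at mean rates below $\mu/(1+e)$. At intermediate rates the optimum switches exactly once, discontinuously, as the utilisation grows. For finite-state jump processes with bounded escape rate, the same bound holds for the elusive information when each state has one successor. With several successors we find the minimum asymptotically, for small utilisation or many successors.

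## I. Introduction

Information dynamics distinguishes the information a process holds from the part that is in use when its next state is determined. The first is measured by the excess entropy $E_X$ [1], and the second, in discrete time, by the active information storage $A_X$ [2]. They satisfy $E_X\ge A_X$.

Spinney and Lizier [3], building on work on transfer entropy [4], showed that in continuous time the use of memory should be measured by a rate, the *active memory utilisation rate* $\dot M_X$. This rate has since been estimated in neural recordings [5]. The discrete time inequality gives no constraint on it. For a spike train in bins of width $\delta$, it reads $E_X\gtrsim\dot M_X\delta$, which is empty as $\delta\to0$.

The first spiking example in [3] is a neuron that is silent for a time $\Delta$ after each spike and then spikes at rate $\mu$. For this neuron

$$
\dot M_X=\mu\,\frac{\ln(1+\mu\Delta)}{1+\mu\Delta},\tag{1}
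$$

which is greatest, and equal to $\mu/e$, at $\mu\Delta=e-1$. We ask how far this example can be improved. Can another neuron with the same peak rate, perhaps responding to elaborate patterns of earlier spikes, use memory as quickly whilst storing less?

We prove that it cannot. For $\mu\Delta\le e-1$, every stationary spike train with conditional rate at most $\mu$ and utilisation given by Eq. (1) satisfies

$$
E_X\ge\ln(1+\mu\Delta)-\frac{\mu\Delta}{1+\mu\Delta},\tag{2}
$$

and only the refractory neuron attains equality. At a prescribed low mean rate, however, a bursting neuron stores less than a refractory one. We find the exact minimum at every mean rate and show that no third mechanism is ever optimal.

Several ingredients are known. The value $\mu/e$ is the capacity of the peak-limited Poisson channel [6]. The integral relating $E_X$ to finite-history utilisation rates is from [3]. Marzen, DeWeese and Crutchfield derived formulae for the excess entropy and entropy rate of renewal processes and some generalisations [7, 8]. Feldman, McTague and Crutchfield [9] surveyed the joint values of these two quantities, the complexity-entropy diagram, over classes of discrete models, and Rudelt et al. [10] measured how neural predictability grows with the length of history. These works evaluate the quantities for given models or data. We optimise over all stationary spike trains under a rate ceiling, a problem for which we know of no earlier solution.

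The paper is arranged as follows. Section II recalls the measures and introduces the two model neurons. Section III states the bounds and Section IV derives them. Section V treats neurons driven purely by an input, and Section VI treats jump and Ornstein-Uhlenbeck processes. Three calculations are placed in the Appendix.

## II. Information storage in spiking processes

### A. Background and established quantities

A *spike train* will mean a stationary simple point process $X$ on $\mathbb R$ that has a conditional spike rate $\lambda_t$, given its own past, with

$$
0\le\lambda_t\le\mu .
$$

This holds, for instance, if the neuron's rate given an entire surrounding network is at most $\mu$. We choose the unit of time so that $\mu=1$. To restore units, divide rates by $\mu$ and multiply durations by $\mu$. Information is measured in nats.

Write $\lambda=\lambda_0$ for the present rate, $r=\mathbb E[\lambda]$ for the mean rate, and $\lambda^{(s)}=\mathbb E[\lambda\mid x_{[-s,0)}]$ for the rate given a window of length $s$. The quantities of [3] are

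$$
\dot M_X=\mathbb E\Big[\lambda\ln\frac{\lambda}{r}\Big],\qquad
\dot M_X^{(s)}=\mathbb E\Big[\lambda^{(s)}\ln\frac{\lambda^{(s)}}{r}\Big],\qquad
E_X=I\big(x_{(-\infty,0]};x_{(0,\infty)}\big).\tag{3}
$$

By Jensen's inequality and martingale convergence, $\dot M_X^{(s)}$ increases to $\dot M_X$.

We use three standard facts about bounded rates [11].

1. The rate given a smaller history is the conditional expectation of the rate.
2. On $(0,T]$, the log-density with respect to a unit Poisson process is $\sum_i\ln\lambda_{t_i}-\int_0^T(\lambda_t-1)\,dt$, where the $t_i$ are the spike times.
3. The sum in this expression has the same expectation as $\int_0^T\lambda_t\ln\lambda_t\,dt$.

It follows that the relative entropy of $x_{(0,T]}$ with respect to a Poisson process of rate $r$ is $\int_0^T\dot M_X^{(s)}ds$. Conditionally on $x_{(-\infty,0]}$, its mean is $T\dot M_X$. The difference of the two is $I(x_{(-\infty,0]};x_{(0,T]})$. Letting $T\to\infty$ gives the identity of [3],

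$$
E_X=\int_0^\infty\big(\dot M_X-\dot M_X^{(s)}\big)\,ds.\tag{4}
$$

Let $\eta(x)=-x\ln x$, and let $h(x)=\eta(x)+\eta(1-x)$ be the binary entropy. We abbreviate

$$
m=\dot M_X,\qquad w=\mathbb E[\eta(\lambda)]=\eta(r)-m.\tag{5}
$$

Since $\eta\ge0$ on $[0,1]$, we have $0\le m\le\eta(r)\le1/e$, as in [6]. If $m=0$ the process is Poisson and $E_X=0$. We therefore consider

$$
0<r<1,\qquad 0<m\le\eta(r).\tag{6}
$$

### B. Two model neurons

For each pair $(r,m)$ satisfying Eq. (6) we define two neurons whose rate depends only on the *age*, the time since the last spike. Their stated properties are verified in Section IV C and Appendix 1.

The *refractory neuron* has rate $0$ up to age $\Delta$ and rate $\nu_R$ afterwards, where

$$
\Delta=\frac{1-e^{-m/r}}{r},\qquad \nu_R=re^{m/r}\le1 .
$$

Its excess entropy, which also follows from the renewal formula of [7], is

$$
E_R(r,m)=\frac mr-1+e^{-m/r}.\tag{7}
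$$

For the second neuron, define

$$
F(p,v)=p\ln\Big(1+\frac vp\Big),\qquad F(0,v)=0.\tag{8}
$$

This function is strictly increasing in each argument when both are positive. Let $p_B\in[0,r)$ solve $F(p_B,1-r)=w$. The *bursting neuron* has the maximal rate $1$ up to age $\theta$ and the lower rate $\nu_B$ afterwards, where

$$
\theta=\ln\frac r{p_B},\qquad \nu_B=\frac{p_B}{p_B+1-r}.
$$

Its excess entropy is

$$
E_B(r,m)=\int_{p_B}^r\frac{F(p,1-r)-w}{p}\,dp.\tag{9}
$$

On the boundary $m=\eta(r)$ we have $p_B=0$. There the bursting neuron is understood as the non-ergodic *on/off process*, which is unit Poisson with probability $r$ and otherwise silent for all time. Equation (9) then gives $E_B=h(r)$.

## III. Bounds on stored information

For $0\le m\le1/e$, let $\xi\in[0,1]$ solve $\xi e^{-\xi}=m$, and define

$$
\Phi(m)=\xi-1+e^{-\xi}.\tag{10}
$$

With $\xi=\ln(1+\mu\Delta)$, this is the right side of Eq. (2).

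**Result 1.** *Every spike train with rate at most $1$ and $\dot M_X=m>0$ satisfies*

$$
E_X\ge\Phi(m).\tag{11}
$$

*Equality holds if and only if $X$ is the refractory neuron with $\nu_R=1$ and $\Delta=e^\xi-1$. Moreover, for $0\le s\le e-1$,*

$$
\dot M_X^{(s)}\le\frac{\ln(1+s)}{1+s},\tag{12}
$$

*with equality for the refractory neuron with $\nu_R=1$ and $\Delta=s$.*

Thus Eq. (1), calculated in [3] for one model, is the greatest utilisation that any such spike train can obtain from a window of length $\Delta\le(e-1)/\mu$. The maximal rate $\mu/e$ requires at least $1/e$ nats of storage and a history of length at least $(e-1)/\mu$.

We deduce Eq. (11) from a description of the attainable values at each mean rate.

**Result 2.** *Fix $(r,m)$ satisfying Eq. (6). Among spike trains with rate at most $1$, mean rate $r$ and $\dot M_X=m$, the finite values of $E_X$ are exactly the interval*

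$$
\big[\min\{E_R(r,m),E_B(r,m)\},\ \infty\big).\tag{13}
$$

*A process attaining the minimum has the law of the refractory neuron or of the bursting neuron.*

The differential entropy rate of $X$ is $r+\eta(r)-m$. Result 2 therefore gives the complexity-entropy diagram of this whole class of processes.

**Result 3.** *The minimiser in Result 2 is as follows.*

1. *If $r\ge1/e$, it is the refractory neuron for every $m$.*
2. *If $r\le1/(1+e)$, it is the bursting neuron for every $m$. The only tie in this range is at $r=1/(1+e)$, $m=\eta(r)$.*
3. *If $1/(1+e)<r<1/e$, the two neurons tie at a unique $m_c(r)\in(0,\eta(r))$. Bursting is optimal below $m_c(r)$ and refractoriness above it.*

The ceiling cannot be replaced by a constraint on the mean rate alone. Holding $r$ and $\dot M_X$ fixed in physical units and letting $\mu\to\infty$, Eq. (9) gives $E_B\le h(r/\mu)\to0$.

## IV. Derivation of the bounds

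### A. Reduction to silent intervals

A window that contains no spike has only one possible appearance, however complicated the process is. The bounds come from the uncertainty that remains on this event.

Let $V_s$ be the event that $[-s,0)$ contains no spike, and put

$$
p(s)=\mathbb E[\lambda\,\mathbf 1_{V_s}],\qquad
v(s)=\mathbb E[(1-\lambda)\mathbf 1_{V_s}],\qquad
u(s)=p(s)+v(s)=\mathbb P(V_s).
$$

The events $V_s$ decrease and $0\le\lambda\le1$, so $p$ and $v$ are non-negative and non-increasing. By stationarity, the first spike after time $0$ has probability density $p(s)$. Hence

$$
(p(0),v(0))=(r,1-r),\qquad u(s)=1-\int_0^sp(s')\,ds'.\tag{14}
$$

Call any non-negative, non-increasing pair $(p,v)$ obeying Eq. (14) an *admissible path*. Both components are Lipschitz, because their sum is, and almost everywhere

$$
-p'-v'=p.\tag{15}
$$

In particular $p'\ge-p$, so $p(s)>0$. Also $p(s)\to0$, since $p$ is integrable. Consequently $F(s):=F(p(s),v(s))$ is continuous and non-increasing, with $F(0)=\eta(r)$ and $F(s)\to0$.

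On $V_s$ we have $\lambda^{(s)}=p/u$, and elsewhere $\eta(\lambda^{(s)})\ge0$. Therefore

$$
\eta(r)-\dot M_X^{(s)}=\mathbb E[\eta(\lambda^{(s)})]\ge u\,\eta(p/u)=F(s).\tag{16}
$$

The integrand of Eq. (4) is also non-negative, so

$$
E_X\ge J:=\int_0^\infty\big[F(s)-w\big]_+\,ds.\tag{17}
$$

### B. Minimisation over paths

We show that every admissible path satisfies

$$
J\ge\min\{E_R,E_B\}.\tag{18}
$$

Here we assume $w>0$. The case $w=0$ is treated in Appendix 1. The method is to write $J$ as a line integral, a classical device for planar control problems [12].

Let $s_0$ be the first time at which $F(s)=w$, and let $p_0,v_0,u_0$ be the values of $p,v,u$ at that time. Define

$$
\psi(p)=\ln p+\frac wp .
$$

The condition $F(p_0,v_0)=w$ gives

$$
\ln u_0=\psi(p_0),\qquad v_0=p_0\big(e^{w/p_0}-1\big).\tag{19}
$$

With $\ell=w/p_0$ we have $dv_0/dp_0=e^\ell(1-\ell)-1<0$. The constraints $p_0\le r$ and $v_0\le1-r$ thus confine $p_0$ to $[p_B,r]$.

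Since $F-w=p\,[\ln u-\psi(p)]$, Eqs. (14) and (15) give

$$
J=\int_{u_0}^1\ln u\,du-\int_{p_0}^r\psi(p)\,dp-\int_0^{s_0}\psi(p(s))\,(-v'(s))\,ds.\tag{20}
$$

The function $\psi$ strictly decreases on $(0,w]$ and strictly increases on $[w,\infty)$. Its maximum on $[p_0,r]$ is therefore $\bar\psi=\max\{\psi(p_0),\psi(r)\}$. As $-v'\ge0$,

$$
J\ge G(p_0):=\int_{u_0}^1\ln u\,du-\int_{p_0}^r\psi(p)\,dp-(1-r-v_0)\,\bar\psi,\tag{21}
$$

where $u_0$ and $v_0$ are the functions of $p_0$ given by Eq. (19).

At $p_0=r$ we have $u_0=e^{-m/r}$, and

$$
G(r)=\int_{u_0}^1\ln\frac{u}{u_0}\,du=E_R .
$$

At $p_0=p_B$ the last term of Eq. (21) vanishes, and the substitution $u=p+1-r$ gives $G(p_B)=E_B$.

It remains to exclude an interior minimum. Differentiating, and using $\ln u_0=\psi(p_0)$, gives

$$
\frac{dG}{dp_0}=\frac{dv_0}{dp_0}\big(\bar\psi-\psi(p_0)\big)-(1-r-v_0)\frac{d\bar\psi}{dp_0}.\tag{22}
$$

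Let $p_*\le\min\{r,w\}$ be the smallest solution of $\psi(p)=\psi(r)$. For $p_0\in(p_B,r)$ there are two cases.

- If $p_0<p_*$, then $\bar\psi=\psi(p_0)$ and $\psi'(p_0)<0$. The first term of Eq. (22) vanishes and $dG/dp_0>0$.
- If $p_0>p_*$, then $\bar\psi=\psi(r)>\psi(p_0)$. The second term vanishes and $dG/dp_0<0$.

So the continuous function $G$ strictly increases and then strictly decreases, either stage possibly being empty. Its minimum on $[p_B,r]$ is attained only at an endpoint. This proves Eq. (18).

### C. Attainable values and cases of equality

For $w>0$ and any $p_0\in[p_B,r]$, consider the stationary renewal neuron whose rate after each spike is

- $0$ for a time $(1-r-v_0)/r$,
- then $1$ for a time $\ln(r/p_0)$,
- then $p_0/u_0$ until the next spike.

Its mean interspike interval is

$$
\frac{(1-r-v_0)+(r-p_0)+u_0}{r}=\frac1r .
$$

For a renewal process, $p(s)$ is $r$ times the probability that an interval exceeds $s$. The path of this neuron therefore first lowers $v$ to $v_0$ at $p=r$, and then lowers $p$ to $p_0$. It follows that $\mathbb E[\eta(\lambda)]=u_0\eta(p_0/u_0)=w$, so $\dot M_X=m$.

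For $s\le s_0$, a spike in the window reveals the age, and then $\lambda^{(s)}=\lambda\in\{0,1\}$. Hence Eq. (16) is an equality. For $s>s_0$ we have $\lambda^{(s)}=\lambda$ everywhere. Thus

$$
E_X=J=\int_{r+v_0}^1[\ln u-\psi(r)]\,du+\int_{p_0}^r[\ln(p+v_0)-\psi(p)]\,dp .
$$

The choices $p_0=r$ and $p_0=p_B$ give the refractory and bursting neurons, which verifies Eqs. (7) and (9). By continuity in $p_0$, every value between $E_R$ and $E_B$ occurs. Appendix 1 constructs every finite value above $E_R$.

Conversely, suppose that $E_X=\min\{E_R,E_B\}$. By Section IV B, $p_0$ is $r$ or $p_B$. Equality in Eq. (17) forces $\dot M_X^{(s)}=\dot M_X$ for all $s>s_0$. Strict concavity of $\eta$ then gives $\lambda=\lambda^{(s)}$ almost surely, so $\lambda=p(s)/u(s)$ on $V_s$. Letting $s\downarrow s_0$, and using the continuity of $u$, shows that $\lambda=p_0/u_0$ on $V_{s_0}$.

On the complement of $V_{s_0}$,

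$$
\mathbb E[\lambda\,\mathbf 1_{V_{s_0}^c}]=r-p_0,\qquad
\mathbb E[(1-\lambda)\mathbf 1_{V_{s_0}^c}]=1-r-v_0 .
$$

If $p_0=r$ the first expression vanishes, so $\lambda=0$ there. If $p_0=p_B$ the second vanishes, so $\lambda=1$ there. The rate is therefore the function of age that defines the refractory or the bursting neuron, and $X$ is the corresponding stationary renewal process.

Together with Appendix 1, this proves Result 2. Result 3 is a comparison of the explicit functions $E_R$ and $E_B$, carried out in Appendix 2.

### D. Optimising the mean rate

To obtain Eq. (11) we compare both neurons with $\Phi$. The expansion

$$
\frac{\Phi(m)}{m^2}=e^\xi\sum_{n\ge2}\frac{(n-1)\,\xi^{n-2}}{n!}
$$

is increasing in $\xi$. Its values at $\xi=0$ and $\xi=1$ give

$$
\tfrac12m^2\le\Phi(m)\le e\,m^2.\tag{23}
$$

For the refractory neuron put $\zeta=m/r$. Then $\xi e^{-\xi}=m=\nu_R\,\zeta e^{-\zeta}\le\zeta e^{-\zeta}$. Since $\xi\le1$, this implies $\zeta\ge\xi$. Consequently

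$$
E_R=\zeta-1+e^{-\zeta}\ge\Phi(m),\qquad
\Delta=\frac{e^\zeta-1}{\nu_R}\ge e^\xi-1.\tag{24}
$$

The first inequality is an equality exactly when $\zeta=\xi$, that is, when $\nu_R=1$ and $\Delta=e^\xi-1$.

On the bursting path, $v$ is constant and $p'=-p$ up to time $\theta$. With $q=p/u$,

$$
-\frac{dF}{ds}=u\,c(q),\qquad c(q)=q\Big(\ln\frac1q-1+q\Big).
$$

We claim that $c<1/6$ on $[0,1]$. The derivative $c'(q)=\ln(1/q)-2(1-q)$ is convex, vanishes at $q=1$, and is negative at $q=0.21$. The maximiser of $c$ therefore lies in $(0,0.21)$. There $c'=0$, which gives $c=q(1-q)<0.21\times0.79<1/6$.

It follows that $F(s)-w\ge m-s/6$ up to time $\theta$, and so

$$
\theta\ge6m,\qquad E_B\ge3m^2>\Phi(m).\tag{25}
$$

Equations (24) and (25), with Result 2, prove Eq. (11) and identify its case of equality.

### E. Finite histories

Fix $0<s\le e-1$. In this subsection only, redefine $w=F(s)$ and $m=\eta(r)-w$. Equation (16) then reads $\dot M_X^{(s)}\le m$, and we may assume $m>0$. Let $\Delta$, $\theta$ and $\xi$ be the parameters belonging to this pair $(r,m)$.

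If $w=0$, then $v(s)=0$. Since $-v'\le r$, we have $s\ge(1-r)/r=\Delta$.

If $w>0$, put $(p_0,v_0)=(p(s),v(s))$ and $\ell=w/p_0$. By Eqs. (15) and (19),

$$
s=\int_0^s\frac{-p'-v'}{p}\,ds'\ \ge\ \ln\frac r{p_0}+\frac{1-r-v_0}{r}
=\ln\frac{r\ell}{w}+\frac{1-r}{r}-\frac wr\,\frac{e^\ell-1}{\ell}.
$$

The last expression is concave in $\ell$. It equals $\Delta$ at $p_0=r$ and $\theta$ at $p_0=p_B$, so $s\ge\min\{\Delta,\theta\}$.

Now $\Delta\ge e^\xi-1$ by Eq. (24). Also $\theta\ge6m\ge e^\xi-1$, because

$$
\frac{e^\xi-1}{m}=\frac{e^\xi(e^\xi-1)}{\xi}\le e(e-1)<6 .
$$

In all cases $\xi\le\ln(1+s)\le1$. Hence $m=\xi e^{-\xi}\le\ln(1+s)/(1+s)$, which is Eq. (12). The refractory neuron with $\nu_R=1$ and $\Delta=s$ has $\dot M_X^{(s)}=\dot M_X$, and attains the bound by Eq. (1). This completes the proof of Result 1.

## V. Input driven neurons

In the coupled spiking model of [3, 4], the target neuron responds only to its input, from which all of its memory is inherited. Near the maximal utilisation rate, such memory needs strictly more storage than a refractory period does.

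**Result 4.** *Suppose that $X$ is conditionally Poisson given a stationary input rate $\Lambda_t\in[0,1]$. If $w=\eta(r)-\dot M_X\le1/4$, then*

$$
E_X\ge h(r)-2h(2w).\tag{26}
$$

*In particular, along any sequence of such neurons with $\dot M_X\to1/e$,*

$$
\liminf E_X\ge h(1/e)\approx0.658 .
$$

*The on/off process with $r=1/e$ attains this value.*

By comparison, the refractory neuron reaches the same utilisation with $E_X=1/e\approx0.368$.

To derive Eq. (26), write $P$ and $Q$ for the past and future of $X$. The present rate is $\lambda=\mathbb E[\Lambda_0\mid P]$, and the rate of the time reversed process is $\tilde\lambda=\mathbb E[\Lambda_0\mid Q]$. By Section II A, $\dot M_X$ is the relative entropy per unit time with respect to a Poisson process. It is therefore unchanged by time reversal, and

$$
\mathbb E[\eta(\lambda)]=\mathbb E[\eta(\tilde\lambda)]=w .
$$

Let $Z$ be a bit which, given the input and the spike train, equals $1$ with probability $\Lambda_0$. Then

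$$
E_X=I(P;Q)\ge I(P;Z)-I(P;Z\mid Q)\ge H(Z)-H(Z\mid P)-H(Z\mid Q).
$$

Here $H(Z)=h(r)$ and $H(Z\mid P)=\mathbb E[h(\lambda)]$. Since $\min\{x,1-x\}\le2x(1-x)\le2\eta(x)$, the symmetry and concavity of $h$ give $\mathbb E[h(\lambda)]\le h(2w)$. The same bound holds for $H(Z\mid Q)$, which proves Eq. (26). Finally, $\dot M_X\to1/e$ forces $r\to1/e$ and $w\to0$.

## VI. Other continuous time processes

For a process with a non-trivial present state, the appropriate measure of storage is the elusive information [3, 13],

$$
\sigma_X=I\big(x_{(-\infty,0)};x_{(0,\infty)}\mid x_0\big).
$$

### A. Jump processes

Consider a stationary jump process on a finite state space, with history dependent transition rates. Suppose each state has at most $k$ possible successors. Let $\lambda_i$ be the present rate of transition to the $i$th successor, and assume that the escape rate satisfies $\sum_i\lambda_i\le1$. With $\lambda_i^{(0)}$ denoting the rate given only the present state,

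$$
\dot M_X^{(s)}=\sum_i\mathbb E\Big[\lambda_i^{(s)}\ln\frac{\lambda_i^{(s)}}{\lambda_i^{(0)}}\Big],
$$

and $\dot M_X$ is the same expression with the full history. The argument of Section II A, applied conditionally on $x_0$, gives Eq. (4) with $\sigma_X$ in place of $E_X$.

Let $\sigma_k(m)$ be the infimum of $\sigma_X$ over all such processes with $\dot M_X=m$. Define

$$
\Psi(\alpha)=\alpha+(1-\alpha)\ln(1-\alpha),\qquad 0\le\alpha\le1 .
$$

**Result 5.** *For $0<m\le1/e$ we have $\sigma_1(m)=\Phi(m)$. For $k\ge2$, put $L=\ln(k/m)$. As $L\to\infty$, uniformly over $k\ge2$ and $0<m\le L$,*

$$
\sigma_k(m)=(1+o(1))\,L\,\Psi(m/L).\tag{27}
$$

The first statement covers every two-state process with escape rate at most $1$. The second shows that a choice of destination changes the order of the minimum. For fixed $k\ge2$ and $m\to0$,

$$
\sigma_1(m)\sim\frac{m^2}{2},\qquad \sigma_k(m)\sim\frac{m^2}{2\ln(1/m)} .
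$$

To prove the first statement, condition on the present state $x$, which has probability $\pi_x$. Let $m_x$ be the conditional utilisation rate, so that $m=\sum_x\pi_xm_x$. With $V_s$ now the event that the window contains no transition, the conditional versions of $p$ and $v$ form an admissible path. Equations (17), (18), (24) and (25) therefore give

$$
\sigma_X\ge\sum_x\pi_x\Phi(m_x).
$$

The derivative $\Phi'(m)=(e^\xi-1)/(1-\xi)$ is increasing, so $\Phi$ is convex and $\sigma_X\ge\Phi(m)$. Equality is attained by a switch that flips at each spike of the optimal refractory neuron, with $x_0$ uniform and independent of the spikes.

Equation (27) is derived in Appendix 3.

### B. Coupled Ornstein-Uhlenbeck processes

For diffusions, fixing the noise strength and bounding the mean square drift gives no such lower bound. Consider the following member of the coupled Ornstein-Uhlenbeck family of [3], in its stationary state and driven by a single Wiener process:

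$$
dx_t=(-x_t+y_t)\,dt+dW_t,\qquad dy_t=-\gamma y_t\,dt+\sqrt{2\gamma}\,dW_t .
$$

The stationary moments are

$$
\mathbb E[y^2]=1,\qquad \mathbb E[xy]=b:=\frac{1+\sqrt{2\gamma}}{1+\gamma},\qquad \mathbb E[x^2]=\tfrac12+b .
$$

The mean square drift of $x$ is therefore $\tfrac32-b<\tfrac32$.

Eliminating $dW_t$ gives $dy_t=-\Gamma y_t\,dt+\sqrt{2\gamma}\,(dx_t+x_t\,dt)$, where $\Gamma=\gamma+\sqrt{2\gamma}$. Thus $y_0-e^{-\Gamma s}y_{-s}$ is a function of $x_{[-s,0]}$, and the whole past of $x$ determines $y_0$.

By Girsanov's theorem [14], the relative entropy rate between two unit-noise dynamics is half the mean square difference of their drifts. Hence

$$
\dot M_X=\tfrac12\operatorname{Var}(y_0\mid x_0)=\frac12\Big(1-\frac{b^2}{\frac12+b}\Big),
$$

$$
\sigma_X=\frac12\int_0^\infty\operatorname{Var}\big(y_0\mid x_{[-s,0]}\big)\,ds\le\frac12\int_0^\infty e^{-2\Gamma s}\,ds=\frac1{4\Gamma}.
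$$

As $\gamma\to\infty$ we have $\dot M_X\to1/2$ whilst $\sigma_X\to0$.

## VII. Discussion and conclusions

We have found the least excess entropy compatible with a given memory utilisation rate, for stationary spike trains under a rate ceiling. By Eq. (23), a simple consequence is

$$
\dot M_X\le\mu\sqrt{2E_X},
$$

with the best possible constant. This takes the place of the discrete time inequality $A_X\le E_X$. Any internal state that makes past and future conditionally independent has entropy at least $E_X$, so the bounds also apply to the state of any mechanism generating the spike train.

The refractory example of Spinney and Lizier cannot be improved at its own peak rate, in either storage or history length, when $\mu\Delta\le e-1$. At a prescribed mean rate, refractoriness and bursting are the only optimal mechanisms, although the competing processes may depend on their past in any way.

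Two cases are settled only in part. For input driven neurons our bound is sharp on the boundary $\dot M_X=\eta(r)$, but we have not found the minimum inside it. For jump processes with several successors we have found the minimum only asymptotically.

## Appendix: Remaining derivations

### 1. The boundary $w=0$ and large values of $E_X$

Let $w=0$ and put $v_\infty=\lim_{s\to\infty}v(s)\in[0,1-r]$. This is the probability of an empty past, and so, by stationarity, of permanent silence. Equation (20) becomes

$$
J=\int_{v_\infty}^1\ln u\,du-\int_0^r\ln p\,dp-\int_0^\infty\ln p(s)\,(-v'(s))\,ds.\tag{A1}
$$

Since $p(s)\le r$,

$$
J\ge G_0(v_\infty):=\int_{v_\infty}^1\ln u\,du-\int_0^r\ln p\,dp-(1-r-v_\infty)\ln r .
$$

We have $G_0''(v)=-1/v<0$, and

$$
G_0(0)=r-1-\ln r=E_R,\qquad G_0(1-r)=h(r)=E_B .
$$

This proves Eq. (18), and shows that equality requires one of two cases.

- If $v_\infty=1-r$, the process is silent with probability $1-r$. Then $\mathbb E[\lambda]=r$ forces $\lambda=1$ otherwise. This is the on/off process.
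- If $v_\infty=0$, equality also requires that $v$ decrease only whilst $p=r$. Then $p(\Delta)=r$ and $v(\Delta)=0$ at $\Delta=(1-r)/r$. So $\lambda=1$ on $V_\Delta$ and $\lambda=0$ elsewhere. This is the refractory neuron.

For attainment, take a process that is silent with probability $v_\infty$, and is otherwise refractory with pause $(1-r-v_\infty)/r$ and subsequent rate $1$. It has mean rate $r$ and $w=0$. Any spike in the window reveals $\lambda\in\{0,1\}$, so $E_X=J=G_0(v_\infty)$. Varying $v_\infty$ gives every value between $E_R$ and $E_B$.

Finally, for any $w\ge0$, we obtain larger values by postponing the pause of the refractory neuron. Use rate $\nu_R$ up to age $\tau$, then rate $0$ for a time $\Delta e^{\nu_R\tau}$, and then rate $\nu_R$ again. The mean interval remains $\Delta+1/\nu_R$ and the rate still takes the values $0$ and $\nu_R$. Hence $r$ and $m$ are unchanged.

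Now rescale time so that $\nu_R$ becomes $1$, which does not alter $E_X$. The rescaled process has $w=0$ and mean rate $\rho=r/\nu_R$, and again $E_X=J$. All of the decrease of $v$ occurs at $p=\rho e^{-\nu_R\tau}$, so Eq. (A1) gives

$$
E_X=\rho-1-\ln\rho+(1-\rho)\nu_R\tau=E_R+(1-\rho)\nu_R\tau .
$$

As $\tau$ ranges over $[0,\infty)$, this covers $[E_R,\infty)$.

### 2. The boundary between refractoriness and bursting

Fix $r$ and put $a=(1-r)/r$. Both $E_R$ and $E_B$ vanish at $m=0$. Differentiating Eqs. (7) and (9) gives $\partial_mE_R=\Delta$ and $\partial_mE_B=\theta$.

As $m$ runs from $0$ to $\eta(r)$, $\theta$ increases from $0$ to $\infty$, so we may use $\theta$ as the parameter. Write

$$
z=e^{-\theta},\qquad \ell=\ln(1+ae^\theta),\qquad \nu=e^{-\ell},\qquad g=\ell-1+\nu .
$$

Then $w/r=z\ell$ and $\Delta=1+a-e^{z\ell}$, so

$$
\partial_m(E_B-E_R)=D(\theta):=\theta+e^{z\ell}-1-a .
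$$

Using $d\ell/d\theta=1-\nu$ we find

$$
D(0)=0,\qquad D'(0)=(1+a)\big[1-\ln(1+a)\big],
$$

$$
D''=z\,e^{z\ell}\big[g-(1-\nu)^2+zg^2\big].\tag{A2}
$$

We claim that $D''>0$ when $a\ge e-1$. In this case $\nu\le1/e$. The function $g-(1-\nu)^2$ has $\ell$-derivative $(1-\nu)(1-2\nu)>0$. It exceeds $-0.04$ at $\nu=1/e$ and is positive at $\nu=1/4$. Only the range $1/4\le\nu\le1/e$ therefore remains. There $z=a\nu/(1-\nu)>1/2$ and $g\ge1/e$, so $zg^2>0.06$. This proves the claim.

At $a=e-1$ we have $D'(0)=0$, so $D>0$ for $\theta>0$. The same holds for smaller $a$, because

$$
\partial_aD=(1+ae^\theta)^{z-1}-1<0 .
$$

Thus $E_B>E_R$ whenever $r\ge1/e$.

If $a>e-1$, then $D$ is strictly convex, $D'(0)<0$, and $D\to\infty$. So $E_B-E_R$ first strictly decreases from zero and then strictly increases. Its final value, at $m=\eta(r)$, is

$$
h(r)-(r-1-\ln r)=(1-r)(1-\ln a).
$$

For $a\ge e$, that is $r\le1/(1+e)$, this value is non-positive and vanishes only at $a=e$. For $e-1<a<e$ it is positive, and there is exactly one crossing. This proves Result 3.

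### 3. Jump processes with several successors

The series $\Psi(\alpha)=\sum_{n\ge2}\alpha^n/(n(n-1))$ shows that $\Psi(\alpha)/\alpha^2$ is continuous and positive on $[0,1]$. Hence, uniformly in $\alpha,\alpha'\in(0,1]$,

$$
\alpha'/\alpha\to1\quad\Longrightarrow\quad\Psi(\alpha')/\Psi(\alpha)\to1.\tag{A3}
$$

*Lower bound.* Let $d(\lambda,b)=\lambda\ln(\lambda/b)-\lambda+b$. Among functions $b_i$ of the present state, $\sum_i\mathbb E[d(\lambda_i^{(s)},b_i)]$ is minimised at $b_i=\lambda_i^{(0)}$, where it equals $\dot M_X^{(s)}$.

Fix $0<\beta\le k$. Choose $b_i=q_i+\beta/k$, where $q_i$ is the value that $\lambda_i^{(s)}$ takes, for the given present state, when the window contains no transition. On $V_s$ the sum $\sum_id(\lambda_i^{(s)},b_i)$ is at most $\beta$. Elsewhere it is at most $\ln(k/\beta)+1+\beta$, because $\sum_i\lambda_i^{(s)}\le1$ and $\sum_ib_i\le1+\beta$. Since $\mathbb P(V_s)\ge e^{-s}$,

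$$
\dot M_X^{(s)}\le\beta+(1-e^{-s})L_\beta,\qquad L_\beta=1+\ln(k/\beta).
$$

Take $\beta=m/L$, so that $L_\beta=L+1+\ln L$. For large $L$, Eqs. (4) and (A3) give

$$
\sigma_X\ge\int_0^\infty\big[m-\beta-(1-e^{-s})L_\beta\big]_+ds
=L_\beta\,\Psi\Big(\frac{m-\beta}{L_\beta}\Big)=(1-o(1))\,L\,\Psi(m/L).
$$

*Construction.* Let the state lie in $\mathbb Z_{k+1}$ and jump at the times of a unit Poisson process, with $x_0$ uniform and independent of these times. Fix $0<\epsilon\le1-1/k$ and define $\tau$ by $1-e^{-\tau}=\epsilon$. Divide $[0,\tau]$ into $k-1$ intervals, each of probability $\epsilon/(k-1)$ under the unit exponential law. A jump has size $Z=j$ if the time since the previous jump lies in the $j$th interval, and size $Z=k$ if that time exceeds $\tau$.

The rates are $\lambda_i=\mathbf 1\{Z=i\}$, with $Z$ evaluated at the present age. Therefore

$$
m=H(Z)=\epsilon\ln\frac{k-1}{\epsilon}+\tau e^{-\tau}.\tag{A4}
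$$

This takes every value in $(0,\ln k]$. That range contains every $m\le L$ once $L$ is large. Indeed, if $m\ge1$ then $m\le L\le\ln k$. If $m<1$, then either $k\ge3$, or $k=2$ and $m=2e^{-L}$ is small.

The window determines $Z$ unless it contains no jump and $s<\tau$. For $s<\tau$, we bound the conditional entropy of $Z$ by its cross-entropy against the unconditional law:

$$
\dot M_X-\dot M_X^{(s)}=e^{-s}H(Z\mid V_s)\le(e^{-s}-e^{-\tau})\ln\frac{k-1}{\epsilon}+\tau e^{-\tau}.
$$

Integrate over $[0,\tau]$ and use $\tau^2e^{-\tau}\le\epsilon^2\le2\Psi(\epsilon)$. With $K=\ln(k/\epsilon)$, the result is

$$
\sigma_X\le(K+2)\,\Psi(\epsilon).
$$

Equation (A4) gives $|m/\epsilon-K|\le1$ and $m/\epsilon\ge\ln2$, whilst $K=L+\ln(m/\epsilon)$. As $L\to\infty$ it follows that $K\to\infty$, $K/L\to1$ and $\epsilon/(m/L)\to1$. By Eq. (A3), $\sigma_X\le(1+o(1))\,L\,\Psi(m/L)$. This proves Eq. (27).
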